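# Limits of Spatial Functional Dependence: The Worst-Case Decay Exponent for Finitely Dependent Gaussian Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spatial functional dependence coefficient $\Delta_p(s)$ of Wu, Jiang and Xu (2024) depends on how a field is written as a function of independent innovations. We determine how small it can be made, in the worst case, for $m$-dependent Gaussian fields with bounded variances, without assuming stationarity. For $d\ge2$, we construct a 1-dependent Gaussian field on $\mathbb Z^d$ for which every representation, linear or not, has $\Delta_p(s)\ge cs^{-3/2}$ for $p\ge2$. Conversely, every field in the class attains the order $s^{-3/2}$ at any prescribed distance, and the order $s^{-3/2}\log s$ at all distances simultaneously. The converse rests on a dimension-free inequality for square roots of block tridiagonal matrices. Hence all these fields can meet the decay condition of the functional dependence central limit theorem if and only if $d\le2$. For $d\ge3$, no other decay rate for $\Delta_2$ can both cover them and keep that theorem true.

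**Key words:** spatial functional dependence, $m$-dependence, Gaussian random field, lower bound, matrix square root, spatial autoregressive model

**JEL:** C10, C21, C23

## 1. Introduction

Nonlinear spatial models call for limit theorems that allow heterogeneity and irregular locations. Jenish and Prucha (2009, 2012) supplied such theorems under mixing and near-epoch dependence (NED). Wu, Jiang and Xu (2024), hereafter WJX, developed an alternative that extends Wu (2005) and El Machkouri, Volný and Wu (2013). A field in $\mathbb R^d$ is written as a function of independent innovations, and the functional dependence (FD) coefficient $\Delta_p(s)$ records the effect of resampling those at distance $s$ or more. The moment inequality, exponential inequality and central limit theorem (CLT) of WJX require $\Delta_p(s)=O(s^{-\kappa})$ with $\kappa>d/2$. Their Nagaev-type inequality requires $\kappa>d$.

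However, $\Delta_p(s)$ belongs to a representation and not to a distribution, a point stressed for time series by Doukhan and Truquet (2026). When disturbances are specified through a covariance matrix, the innovations are ours to choose, so the reach of the theory is set by the best choice. We study this choice for Gaussian fields whose covariances vanish beyond a distance $m$. On the line, these are finite moving averages. In higher dimensions we obtain three results.

1. One explicit 1-dependent covariance forces $\Delta_2(s)\ge cs^{-3/2}$ in every representation (Theorem 3.1).
2. The exponent $3/2$ is exact in every dimension $d\ge2$. The matching upper bound needs neither stationarity nor a lower bound on eigenvalues. It loses a logarithm if one representation must serve all distances (Theorem 3.3).
3. The decay condition of the FD CLT therefore covers all these fields in the plane, but not when $d\ge3$, and it cannot be relaxed to do so (Corollary 4.1). In the formulation of WJX, a panel on a planar lattice has $d=3$.

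The closest earlier work on the lower bound is qualitative. Agler, Helton, McCullough and Rodman (1988) showed that sparse positive semidefinite matrices always split into pieces supported on cliques exactly when the sparsity graph is chordal. Drton and Yu (2010) studied the failure on cycles, and Kela et al. (2020) used such splittings to test nonlinear latent variable models. We allow pieces of unbounded range and find how much variance must lie far away. For discrete finitely dependent processes, obstructions of other kinds were found by Burton, Goulet and Meester (1993) and Le Gall, Nishimura and Rosmanis (2019), and representations were constructed by Spinka (2020).

For upper bounds, the usual device is the square root of the covariance matrix. Its entries decay exponentially when the eigenvalues stay away from zero (Benzi and Golub, 1999). Otherwise, the best general estimate we know comes from polynomial approximation of $\sqrt x$ and has order $s^{-1}$; see Schweitzer (2022) for related entrywise bounds. That order just misses the CLT condition in the plane.

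Section 2 reduces the problem to one about covariance matrices. Section 3 states the bounds, Section 4 applies them, and Section 5 concludes. The proofs are in the appendices.

**Notation:** For $i,j\in\mathbb R^d$, let $d_{ij}=\max_k|i_k-j_k|$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k(T)$ for the $k$th largest singular value of $T$. A prime denotes transposition, $\mathrm i=\sqrt{-1}$, and PSD means positive semidefinite. A Gaussian field with covariance $\Sigma$ is $m$-dependent if $\Sigma_{ij}=0$ whenever $d_{ij}>m$.

## 2. Representations and Covariance Decompositions

Let $Y=(Y_i)_{i\in D}$ be a real, square-integrable field with covariance matrix $\Sigma$. The following assumption is in force throughout.

**Assumption 1.** *$D\subset\mathbb R^d$, and $d_{ij}\ge1$ for distinct $i,j\in D$.*

**Definition 2.1.** *A representation of $Y$ consists of independent variables $\epsilon=(\epsilon_j)_{j\in J}$, with $J\subset\mathbb R^d$ countable, and measurable functions $g_i$ such that $(g_i(\epsilon))_{i\in D}$ has the law of $Y$. Its FD coefficient is*
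$$\Delta_p(s)=\sup_{i\in D}\|g_i(\epsilon)-g_i(\epsilon^{i,s})\|_{L^p},\qquad 1\le p<\infty,$$
*where $\epsilon^{i,s}$ has every $\epsilon_j$ with $d_{ij}\ge s$ replaced by an independent copy.*

With $J=D$, this is Definition 2.2 of WJX. Our lower bounds allow any $J$, while our upper bounds use $J=D$ and i.i.d. innovations. For a triangular array, one also takes the supremum over $n$. Our constants do not depend on $D$, so the upper bounds apply to arrays as well.

Identify $Y_i$ with $g_i(\epsilon)$ and let $\mathcal F_i(s)=\sigma(\epsilon_j:d_{ij}<s)$. The two variables in Definition 2.1 are conditionally i.i.d. given $\mathcal F_i(s)$, so
$$\Delta_2(s)=\sqrt2\,\sup_i\|Y_i-\mathbb E(Y_i\mid\mathcal F_i(s))\|_{L^2}.\tag{2.1}$$

**Definition 2.2.** *A decomposition of $\Sigma$ is a family $(M_j)_{j\in J}$ of PSD matrices indexed by $D\times D$ such that $\sum_jM_j=\Sigma$ entrywise. Its tail at $i$ is*
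$$t_i(s)=\sum_{j:\,d_{ij}\ge s}M_j(i,i).$$

**Lemma 2.1.** *(1) If $Y$ is Gaussian, every decomposition yields a representation with i.i.d. uniform innovations and $\Delta_p(s)\le\sup_i\sqrt{2p\,t_i(s)}$ for all $p$ and $s$.*

*(2) For any $Y$, every representation yields a decomposition with $2\sup_it_i(s)\le\Delta_2(s)^2$ for all $s$.*

Part (2) is a quantitative form of the argument in Kela et al. (2020).

## 3. Optimal Decay of the Functional Dependence Coefficient

### 3.1. A Lower Bound

Let $d\ge2$. For $r=4,8,16,\dots$, take the lattice points on the boundary of the square $[2r,3r]\times[0,r]$ in the first coordinate plane of $\mathbb Z^d$, and delete one corner. What remains is a ring $R_r$ with an odd number $L=4r-1$ of points. Consecutive points are at distance one, including the two next to the deleted corner. Different rings are disjoint.

Define $\Sigma^\circ$ on $\mathbb Z^d$ by $\Sigma^\circ_{ii}=1$,
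$$\Sigma^\circ_{ij}=\rho\equiv\frac12+\frac2{L^2}\quad\text{if $i$ and $j$ are consecutive on a ring of length $L$},\tag{3.1}$$
and $\Sigma^\circ_{ij}=0$ otherwise. The block of a ring is circulant, with smallest eigenvalue $1-2\rho\cos(\pi/L)$. This is positive because
$$\frac1{\cos(\pi/L)}\ge1+\frac{\pi^2}{2L^2}>2\rho .$$
So $\Sigma^\circ$ is the covariance of a centered 1-dependent Gaussian field with nondegenerate finite-dimensional laws. We call it the *ring field*.

**Theorem 3.1.** *Let $d\ge2$. Every representation of any field with covariance $\Sigma^\circ$ satisfies*
$$\Delta_p(s)\ge\frac{s^{-3/2}}{1152}\qquad\text{for all }s\ge1,\ p\ge2.$$
*The same holds for the array of its restrictions to any sets $D_n\uparrow\mathbb Z^d$.*

The idea is that a stationary 1-dependent sequence on the line cannot have neighbor correlation above $1/2$, since its spectral density would be negative at frequency $\pi$. An odd ring escapes this restriction because $\pi$ is not one of its Fourier frequencies. A local representation could be unrolled onto the line, so it cannot produce the excess correlation.

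The eigenvalues of $\Sigma^\circ$ approach zero as the rings grow. By the exponential bounds cited in Section 1, any such example must have eigenvalues arbitrarily close to zero.

### 3.2. An Inequality for Square Roots

**Theorem 3.2.** *Let $\ell\ge3$, and let $A=(A_{xy})_{x,y=0}^{\ell+1}$ be a PSD block matrix with $A_{xy}=0$ for $|x-y|\ge2$. The blocks may have any finite sizes, including zero. Then the corner block of $A^{1/2}$ satisfies*
$$\big\|(A^{1/2})_{\ell+1,0}\big\|_F^2\le\frac1{\pi^2\ell(\ell-2)^2}\sum_{x=1}^{\ell}\operatorname{tr}A_{xx}\le\frac1{\ell^3}\sum_{x=1}^{\ell}\operatorname{tr}A_{xx}.$$

The bound involves neither the block sizes nor $\|A\|$, and it is linear in the trace. We can therefore apply it after reweighting the sites arbitrarily. A minimax argument then turns bounds on weighted averages into a bound at every site.

### 3.3. An Upper Bound

Covariances of unbounded range cost little extra, so we include them. Put
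$$\tau(m)=\sup_i\sum_{j:\,d_{ij}>m}|\Sigma_{ij}|,\qquad b(s)=\inf_{m\ge1}\big\{(m/s)^3+\tau(m)\big\}.$$
For an $m$-dependent field with $m\ge1$, we have $b(s)\le(m/s)^3$.

**Theorem 3.3.** *Let $Y$ be Gaussian with $\Sigma_{ii}\le1$ for all $i$ and $\tau(m)\to0$ as $m\to\infty$. There is a constant $C$, depending only on $d$, with the following properties.*

*(1) For each $s_0\ge1$, some representation has $\Delta_p(s_0)\le C\sqrt{p\,b(s_0)}$ for all $p\ge1$.*

*(2) Some representation has $\Delta_p(s)\le C\sqrt{p\,b(s)}\,\log(2s)$ for all $s\ge1$ and $p\ge1$.*

*(3) If $d=1$ and $Y$ is $m$-dependent, some representation has $\Delta_p(s)=0$ for all $s>m$.*

Part (3) is the classical banded Cholesky factorization, recorded for comparison. Combining part (1) with Theorem 3.1, rescaled to the lattice $m\mathbb Z^d$, gives the exact order.

**Corollary 3.1.** *Let $d\ge2$, $p\ge2$ and $s\ge m\ge1$. Then*
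$$\frac1{1152}\Big(\frac ms\Big)^{3/2}\le\ \sup_Y\ \inf_{\text{representations of }Y}\Delta_p(s)\ \le C\sqrt p\,\Big(\frac ms\Big)^{3/2},$$
*where $Y$ ranges over $m$-dependent Gaussian fields with variances at most one on lattices satisfying Assumption 1.*

### 3.4. Stationary Fields

In the plane, the obstruction comes from heterogeneity. A nonnegative trigonometric polynomial in two variables is a sum of squares (Scheiderer, 2006). Thus a stationary $m$-dependent Gaussian field on $\mathbb Z^2$ is a finite moving average of vector innovations, and $\Delta_p(s)$ can be made to vanish for large $s$.

In higher dimensions, a polynomial lower bound survives stationarity. We use the form
$$P(x)=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2,$$
which is nonnegative but is not a sum of squares of polynomials (Motzkin, 1967).

**Proposition 3.1.** *Let $d\ge3$, and let $Y$ be the stationary 6-dependent Gaussian field on $\mathbb Z^d$ with spectral density $f(\theta)=P(\sin\theta_1,\sin\theta_2,\sin\theta_3)$. There is $c>0$ such that every representation has $\Delta_2(s)\ge cs^{-9/2}$ for all $s\ge1$.*

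We do not claim that $9/2$ is the worst exponent among stationary fields.

## 4. Consequences for Spatial Econometrics

### 4.1. The Reach of the Limit Theorems

Theorem 3.5 of WJX gives asymptotic normality of the standardized sum of an array over sets $T_n$ with $|T_n|\to\infty$. It has three conditions: (i) uniformly bounded moments of some order above two, (ii) variance of the sum at least of order $|T_n|$, and (iii) $\Delta_2(s)=O(s^{-\kappa})$ for some $\kappa>d/2$.

Let $\mathcal G_d$ be the class of Gaussian fields and arrays on lattices in $\mathbb R^d$ that have uniformly bounded variances and are $m$-dependent for some fixed $m$.

**Corollary 4.1.** *Let $p\ge2$.*

*(1) Every member of $\mathcal G_d$ has a representation with $\Delta_p(s)=O(s^{-\kappa})$ for some $\kappa>d/2$ if and only if $d\le2$.*

*(2) The same statement with $\kappa>d$ holds if and only if $d=1$.*

*(3) Let $d\ge3$, and let $\phi$ be any function such that every member of $\mathcal G_d$ has a representation with $\Delta_2(s)=O(\phi(s))$. Then some bounded array satisfies (i), (ii) and $\Delta_2(s)=O(\phi(s))$, but its standardized sum is not asymptotically normal.*

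Sums of a Gaussian field are of course normal. The decay condition matters because the FD method transfers it from disturbances to nonlinear outcomes and scores. Part (3) shows that for $d\ge3$ no sharpening of condition (iii) can make the FD CLT contain the CLT for $m$-dependent fields.

### 4.2. Spatial Autoregressive Models and NED

Let $D_n\uparrow\mathbb Z^d$ be finite sets and consider
$$Y_n=\lambda W_nY_n+v_n.\tag{4.1}$$
Here $W_n$ is nonstochastic, $w_{ij,n}=0$ when $d_{ij}\ge\bar d$ for a fixed $\bar d>1$, and $\zeta\equiv|\lambda|\sup_{n,i}\sum_j|w_{ij,n}|<1$. With independent, $L^p$-bounded disturbances, $\Delta_p(s)$ decays exponentially (WJX, Proposition 4.3(3)).

**Corollary 4.2.** *Let $d\ge2$.*

*(1) If the array $(v_n)$ is centered and belongs to $\mathcal G_d$, then $(Y_n)$ has a representation with $\Delta_p(s)=O(s^{-3/2}\log s)$ for every $p\ge1$.*

*(2) If $v_n$ is the ring field restricted to $D_n$, every representation of $(Y_n)$ has $\Delta_2(s)\ge(s+\bar d)^{-3/2}/2304$ for all $s\ge0$.*

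Theorem 6.1(2) of WJX says that, for linear functions of an independent field, the FD coefficient is at most twice the NED coefficient. In Corollary 4.2(2), $Y_n$ is linear in a 1-dependent field, and the Neumann series shows that it is NED on that field at an exponential rate. So the comparison fails for a 1-dependent base, even when the independent innovations may be chosen freely.

## 5. Conclusion

For finitely dependent Gaussian fields with bounded variances in dimension $d\ge2$, the worst-case decay exponent of the $L^p$-FD coefficient, $p\ge2$, is $3/2$. It exceeds the threshold $d/2$ in the plane and in no higher dimension.

Three questions remain open. (1) Can the logarithm in Theorem 3.3(2) be removed? (2) What is the worst exponent for stationary Gaussian fields when $d\ge3$? (3) What happens for $p<2$, where the covariance argument does not apply directly?

# Appendices

## A. Proof of Lemma 2.1

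(1) Let $\xi_j=(\xi_j(i))_{i\in D}$ be independent centered Gaussian fields with covariances $M_j$. Each can be written as a Borel function of one uniform variable $\epsilon_j$. The series $\mathbb EY_i+\sum_j\xi_j(i)$ converges almost surely and defines a field with the law of $Y$. Resampling the $\epsilon_j$ with $d_{ij}\ge s$ changes it by a $N(0,2t_i(s))$ variable. Finally, $\|N(0,1)\|_{L^p}\le\sqrt p$.

(2) Enumerate $J=\{j_1,j_2,\dots\}$ and put
$$Q_{j_k}=\mathbb E(\,\cdot\mid\epsilon_{j_1},\dots,\epsilon_{j_k})-\mathbb E(\,\cdot\mid\epsilon_{j_1},\dots,\epsilon_{j_{k-1}}).$$
These are mutually orthogonal projections, and $\sum_jQ_jY_i=Y_i-\mathbb EY_i$ in $L^2$. Hence $M_j(i,l)=\mathbb E[(Q_jY_i)(Q_jY_l)]$ is a decomposition. By independence, $Q_j$ annihilates $\mathbb E(Y_i\mid\mathcal F_i(s))$ when $d_{ij}\ge s$. Bessel's inequality gives $t_i(s)\le\|Y_i-\mathbb E(Y_i\mid\mathcal F_i(s))\|_{L^2}^2$, and (2.1) completes the proof. ∎

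## B. Proofs of the Lower Bounds

**Proof of Theorem 3.1.** Given $s\ge1$, choose $r\in\{4,8,\dots\}$ with $r/8<s\le r/4$. List $R_r$ cyclically as $z_a$, $a\in\mathbb Z/L\mathbb Z$. For an array, fix $n$ with $R_r\subset D_n$. Take the decomposition from Lemma 2.1(2) and restrict it to $R_r$.

*Step 1. Near and far parts.* Write each $M_j$ as a finite sum of matrices $uu'$ with $u\in\mathbb R^L$. Below, $\sum_u$ runs over all these vectors for all $j$. Split $u=u^{\rm n}+u^{\rm f}$, where $u^{\rm n}$ keeps the coordinates $a$ with $d_{z_aj}<r/4$. Then
$$e^2\equiv\sum_u\|u^{\rm f}\|^2=\sum_at_{z_a}(r/4)\le\sum_at_{z_a}(s)\le\frac L2\Delta_2(s)^2.\tag{B.1}$$

The open ball of radius $r/4$ around $j$ meets the plane of the ring in an open square of side $r/2$, or not at all. This square contains at most $r/2$ lattice points of any side of the ring, and it cannot meet opposite sides. If it meets two adjacent sides, it contains their common corner. Therefore $u^{\rm n}$ is supported on $r$ cyclically consecutive indices $a_u,\dots,a_u+r-1$.

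*Step 2. Unrolling the ring.* For real $\theta$, define
$$g(\theta)=\frac1L\sum_u\Big|\sum_{a=a_u}^{a_u+r-1}u^{\rm n}_{a}\exp(\mathrm ia\theta)\Big|^2,\qquad f(\theta)=1+2\rho\cos\theta,$$
where $a$ runs over integers and subscripts are read modulo $L$. Since $\sum_u\|u\|^2=L$, the function $g$ is a nonnegative trigonometric polynomial of degree less than $r$. By (3.1),
$$(g-f)(\pi)\ge-f(\pi)=4/L^2.\tag{B.2}$$

Let $\theta_k=2\pi k/L$ for $0\le k<L$, and write $\hat u(k)=\sum_au_a\exp(\mathrm ia\theta_k)$. Because $\sum_uuu'$ is the circulant block of $\Sigma^\circ$,
$$f(\theta_k)=\frac1L\sum_u|\hat u(k)|^2,\qquad g(\theta_k)=\frac1L\sum_u|\widehat{u^{\rm n}}(k)|^2.$$
Put $e_k^2=L^{-1}\sum_u|\widehat{u^{\rm f}}(k)|^2$. Minkowski's inequality and Parseval's identity give
$$\big|\sqrt{g(\theta_k)}-\sqrt{f(\theta_k)}\big|\le e_k,\qquad\sum_ke_k^2=e^2.$$
Let $\gamma_k=|\cos(\theta_k/2)|$. Then $f(\theta_k)=1-2\rho+4\rho\gamma_k^2\le4\gamma_k^2$, so
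$$|(g-f)(\theta_k)|\le4\gamma_ke_k+e_k^2.\tag{B.3}$$
Also $\gamma_k\ge|L-2k|/L$, and $|L-2k|$ is odd and takes each value at most twice. Hence
$$\max_k\gamma_k^{-2}\le L^2,\qquad\sum_k\gamma_k^{-2}\le\pi^2L^2/4\le4L^2.\tag{B.4}$$

*Step 3. Recovering the missing frequency.* The de la Vallée Poussin kernel
$$V(\theta)=\frac{\sin^2(r\theta)-\sin^2(r\theta/2)}{r\sin^2(\theta/2)}$$
has degree less than $2r$, and its Fourier coefficients of order at most $r$ equal one. The polynomial $V(\pi-\theta)(g-f)(\theta)$ has degree less than $3r\le L$. So its average over the $\theta_k$ equals its average over the circle, which is $(g-f)(\pi)$.

Since $|V(\pi-\theta_k)|\le1/(r\gamma_k^2)$, (B.2)–(B.4) and the Cauchy–Schwarz inequality yield
$$\frac4{L^2}\le\frac1{Lr}\sum_k\Big(\frac{4e_k}{\gamma_k}+\frac{e_k^2}{\gamma_k^2}\Big)\le\frac{8Le+(Le)^2}{Lr}.$$
Thus $8Le+(Le)^2\ge4r/L>1$, which forces $Le\ge1/9$. By (B.1) and $L<32s$,
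$$\Delta_2(s)^2\ge\frac2{81L^3}\ge\frac{s^{-3}}{1152^2}.$$
Finally, $\Delta_p\ge\Delta_2$ for $p\ge2$. ∎

**Proof of Proposition 3.1.** Let $t^*(s)$ be the infimum of $\sup_it_i(s)$ over all decompositions. It is nonincreasing. By Lemma 2.1(2), it suffices to rule out that $s^9t^*(s)\to0$ along a sequence of integers $s\to\infty$. Suppose this happens, and choose decompositions with $\sup_it_i(s)=o(s^{-9})$.

*Step 1. Approximating $\sqrt f$.* Restrict the decomposition to a finite cube $B\subset\mathbb Z^3\times\{0\}^{d-3}$. Split its vectors as $u=u^{\rm n}+u^{\rm f}$ as above, now with radius $s$, and write $\hat u(\theta)=\sum_{i\in B}u_i\exp(\mathrm i\,i\cdot\theta)$. We take $f$ relative to the uniform probability measure on the torus. Then $|B|^{-1}\sum_u|\hat u|^2$ is a Fejér mean of $f$, and we choose $B$ so large that it is uniformly within $s^{-10}$ of $f$.

After multiplication by a character, each $\widehat{u^{\rm n}}$ has frequencies in $[-s,s]^3$. So $|B|^{-1}\sum_u|\widehat{u^{\rm n}}|^2=\|h_s\|^2$ for a trigonometric polynomial $h_s$ with these frequencies and values in a complex Hilbert space. Minkowski's inequality and Parseval's identity give
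$$\int_{[-\pi,\pi]^3}\big(\|h_s\|-\sqrt f\big)^2=o(s^{-9}).$$

*Step 2. Rescaling.* Put $H_s(x)=s^3h_s(x/s)$ and $f_s(x)=s^6f(x/s)$. The integral of $(\|H_s\|-\sqrt{f_s})^2$ over a period tends to zero. Moreover, $f_s\to P$ locally uniformly and $f_s(x)\le C\|x\|^6$. Hence $\|H_s\|^2\to P$ locally in $L^1$, and the integral of $\|H_s\|^2$ over a unit cube at $y$ is at most $C(1+\|y\|)^6$, uniformly in $s$.

Fix a Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]^3$. Then $H_s=H_s*\chi$, so each derivative of $H_s$ is locally bounded uniformly in $s$. Therefore $\|H_s\|^2\to P$ locally with all derivatives.

*Step 3. Contradiction.* Along a subsequence, the Gram matrices of the Taylor coefficients of $H_s$ at zero, up to order six, converge. The limit is again a Gram matrix. It gives a polynomial $H$ with values in a finite-dimensional space such that
$$\|H(x)\|^2=P(x)+O(\|x\|^7)\quad\text{as }x\to0.$$
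The lowest nonzero homogeneous part of $H$ must have degree three and squared norm $P$. The real and imaginary parts of its coordinates write $P$ as a sum of squares, which is impossible. ∎

## C. Proofs of the Upper Bounds

For nonincreasing nonnegative sequences, write $\alpha\prec_w\beta$ if $\sum_{k\le K}\alpha_k\le\sum_{k\le K}\beta_k$ for every $K$. We use four standard facts (Bhatia, 1997, Chapters II–IV).

- (F1) If $\|Tv\|\le a\|v\|$ on a subspace of codimension at most $k-1$, then $\sigma_k(T)\le a$.
- (F2) For square matrices of equal size, $(\sigma_k(T_\ell\cdots T_1))_k\prec_w(\prod_x\sigma_k(T_x))_k$. This is a consequence of Horn's inequality.
- (F3) The sum of the $K$ largest singular values is a norm.
- (F4) If $\alpha\prec_w\beta$, then $\sum_k\alpha_k^2\le\sum_k\beta_k^2$.

**Proof of Theorem 3.2.** We use an energy decay argument of Saint-Venant type (Toupin, 1965), applied to each singular value separately. Let $H_x$ be the coordinate space of block $x$.

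*Step 1. A bidiagonal factor.* Let $G_x$ be the restriction of $A^{1/2}$ to $H_x$, so that $A_{xy}=G_x'G_y$. Let $K_x$ be the span of the ranges of $G_0,\dots,G_x$, with $K_{-1}=\{0\}$. Let $\Pi_x$ be the orthogonal projection onto $K_x\ominus K_{x-1}$.

The range of $G_y$ lies in $K_y$ and is orthogonal to $K_{y-2}$. So $\Pi_xG_y=0$ unless $y\in\{x,x+1\}$. Put $C_x=\Pi_xG_x$ and $F_x=\Pi_{x-1}G_x$. For $u=(u_x)$, put $w_x=C_xu_x+F_{x+1}u_{x+1}$. Terms with indices out of range are zero. Then
$$u'Au=\sum_x\|w_x\|^2,\qquad(Au)_x=C_x'w_x+F_x'w_{x-1},\qquad\|F_xu_x\|^2\le u_x'A_{xx}u_x.$$

*Step 2. An energy identity.* Fix $\eta>0$. For $v\in H_0$, let $u=(A+\eta^2I)^{-1}v$ and
$$\mathcal E_x(v)=\sum_{y\ge x}\|w_y\|^2+\eta^2\sum_{y>x}\|u_y\|^2.$$
Each $\mathcal E_x$ is a PSD quadratic form on $H_0$. Multiply the $y$th block of the equation $(A+\eta^2I)u=v$ by $u_y$ and sum over $y\ge x$. This gives
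$$\mathcal E_x+\eta^2\|u_x\|^2=-\langle F_xu_x,w_{x-1}\rangle\quad(x\ge1),\qquad\mathcal E_0+\eta^2\|u_0\|^2=\langle u_0,v\rangle.\tag{C.1}$$
In particular, $\mathcal E_0(v)\le\|v\|^2/(4\eta^2)$. From the definition,
$$\mathcal E_{x-1}-\mathcal E_x=\|w_{x-1}\|^2+\eta^2\|u_x\|^2\ge2\eta\|u_x\|\,\|w_{x-1}\|.\tag{C.2}$$

*Step 3. Contraction across one block.* Fix $1\le x\le\ell$ and $1\le k\le\dim H_0$. Let $a_{x,k}$ be the square root of the $k$th largest eigenvalue of $A_{xx}$, with $a_{x,k}=0$ if $k>\dim H_x$. Let $U$ be the space of $v\in H_0$ for which $u_x$ is orthogonal to the first $\min(k-1,\dim H_x)$ eigenvectors of $A_{xx}$. Its codimension is at most $k-1$.

On $U$ we have $\|F_xu_x\|\le a_{x,k}\|u_x\|$, so (C.1) gives $\mathcal E_x\le a_{x,k}\|u_x\|\|w_{x-1}\|$. Together with (C.2), this yields
$$\mathcal E_x(v)\le\frac{a_{x,k}}{a_{x,k}+2\eta}\,\mathcal E_{x-1}(v),\qquad v\in U.\tag{C.3}$$

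Write $\mathcal E_x(v)=\|S_xv\|^2$ with $S_x$ PSD on $H_0$. Put $T_x=S_xS_{x-1}^{+}$, where $+$ denotes the Moore–Penrose inverse. By (C.2), $\ker S_{x-1}\subset\ker S_x$, so $S_x=T_xS_{x-1}$. The orthogonal sum $S_{x-1}U\oplus\ker S_{x-1}$ has codimension at most $k-1$, and $T_x$ vanishes on its second summand. By (C.3) and (F1),
$$\sigma_k(T_x)^2\le\frac{a_{x,k}}{a_{x,k}+2\eta}.\tag{C.4}$$

*Step 4. The corner of the resolvent.* Let $N_\eta$ be the $(\ell+1,0)$ block of $\eta^2(A+\eta^2I)^{-1}$. Then
$$\|N_\eta v\|^2=\eta^4\|u_{\ell+1}\|^2\le\eta^2\mathcal E_\ell(v)=\|T_\ell\cdots T_1(\eta S_0)v\|^2.$$
Since $\|\eta S_0\|\le1/2$, we get $\sigma_k(N_\eta)\le\frac12\sigma_k(T_\ell\cdots T_1)$.

Put $\bar a_k=\ell^{-1}\sum_{x=1}^\ell a_{x,k}$, which is nonincreasing in $k$. Apply (F2) and (C.4), followed by the arithmetic–geometric mean inequality and the concavity of $a\mapsto a/(a+2\eta)$. The result is
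$$\sum_{k\le K}\sigma_k(N_\eta)\le\frac12\sum_{k\le K}\Big(\frac{\bar a_k}{\bar a_k+2\eta}\Big)^{\ell/2}\quad\text{for every }K.$$

*Step 5. Integration.* We have
$$A^{1/2}=\frac2\pi\int_0^\infty\big(I-\eta^2(A+\eta^2I)^{-1}\big)\,d\eta,\qquad\int_0^\infty\Big(\frac a{a+2\eta}\Big)^{\ell/2}d\eta=\frac a{\ell-2}.$$
So $(A^{1/2})_{\ell+1,0}=-\frac2\pi\int_0^\infty N_\eta\,d\eta$. By (F3), its singular values are weakly majorized by the numbers $\bar a_k/(\pi(\ell-2))$. Now (F4) and
$$\sum_k\bar a_k^2\le\frac1\ell\sum_{x=1}^\ell\sum_ka_{x,k}^2\le\frac1\ell\sum_{x=1}^\ell\operatorname{tr}A_{xx}$$
give the first inequality. The second follows from $\ell-2\ge\ell/3$. ∎

**Proof of Theorem 3.3.** In Steps 1–3, $D$ is finite. For a matrix $X$ indexed by $D\times D$, write $\operatorname{far}_s(X)=\sum_{d_{ij}\ge s}X_{ij}^2$.

*Step 1. Banded matrices.* Let $A$ be PSD with $A_{ij}=0$ for $d_{ij}>m$. We claim that
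$$\operatorname{far}_s(A^{1/2})\le216\,d\,(m/s)^3\operatorname{tr}A.\tag{C.5}$$
For $s<6m$, this follows from $\|A^{1/2}\|_F^2=\operatorname{tr}A$. Otherwise put $\ell=\lfloor s/(2m)\rfloor$, so that $\ell\ge3$ and $\ell\ge s/(3m)$.

Fix a coordinate $q$ and an integer $h$. Cut the window $\{i:h\ell m\le i_q<(h+1)\ell m\}$ into $\ell$ half-open slabs of width $m$. Take the sites to its left and to its right as the two end blocks. Then $A$ is block tridiagonal, and Theorem 3.2 applies.

If $j_q-i_q\ge s\ge2\ell m$, then $i$ and $j$ lie in opposite end blocks for some $h$. The windows are disjoint, so
$$\sum_{j_q-i_q\ge s}(A^{1/2})_{ij}^2\le\ell^{-3}\operatorname{tr}A.$$
Summing over $q$ and both signs proves (C.5).

*Step 2. Weighted averages of tails.* Let $\mu$ be a strictly positive probability vector on $D$. Put
$$\Lambda=\operatorname{diag}(\sqrt{\mu_i}),\qquad A=\Lambda\Sigma\Lambda,\qquad R=\Lambda^{-1}A^{1/2}.$$
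This weighted root is familiar from quantum state discrimination (Hausladen and Wootters, 1994). Since $RR'=\Sigma$, the matrices $M_j=R_{\cdot j}R_{\cdot j}'$ form a decomposition, and $\sum_i\mu_it_i(s)=\operatorname{far}_s(A^{1/2})$.

Take $m\ge1$ with $\tau(m)\le1$. Form $\tilde\Sigma$ from $\Sigma$ by setting the entries with $d_{ij}>m$ to zero and adding $\tau(m)I$. By diagonal dominance, $\tilde\Sigma-\Sigma$ is PSD. So $\tilde A=\Lambda\tilde\Sigma\Lambda$ satisfies $\tilde A\succeq A$, $\operatorname{tr}(\tilde A-A)=\tau(m)$ and $\operatorname{tr}\tilde A\le2$. The square root is operator monotone, so $\operatorname{tr}(\tilde A^{1/2}A^{1/2})\ge\operatorname{tr}A$. Hence
$$\|\tilde A^{1/2}-A^{1/2}\|_F^2\le\operatorname{tr}\tilde A-\operatorname{tr}A=\tau(m).$$
Applying (C.5) to $\tilde A$ gives
$$\operatorname{far}_s(A^{1/2})\le864\,d\,(m/s)^3+2\tau(m).$$
This also holds when $\tau(m)>1$, because $\operatorname{tr}A\le1$. With $C_0=864d$, we have found a decomposition such that
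$$\sum_i\mu_it_i(s)\le C_0\,b(s)\quad\text{for all }s\ge1.\tag{C.6}$$

*Step 3. From averages to all sites.* Let $c_k\ge0$, $k\ge0$, satisfy $\sum_kc_k\le2$. The decompositions $M=(M_j)_{j\in D}$ form a compact convex set, on which
$$\Phi_i(M)=\sum_kc_k\,\frac{t_i(2^k)}{b(2^k)}$$
is linear. The sum is finite because $D$ is finite.

By (C.6), $\min_M\sum_i\mu_i\Phi_i(M)\le2C_0$ for strictly positive $\mu$. By continuity, this holds for every probability vector $\mu$. The minimax theorem supplies one decomposition with $\max_i\Phi_i(M)\le2C_0$. For it,
$$\sup_it_i(2^k)\le2C_0\,b(2^k)/c_k\quad\text{whenever }c_k>0.\tag{C.7}$$

*Step 4. Choice of weights and infinite lattices.* For part (1), start with $c_k=1$ at $k=\lfloor\log_2s_0\rfloor$ and zero elsewhere. For part (2), start with $c_k=1/(2(k+1)^2)$. Since $b(s)\to0$, we can choose $k_1<k_2<\cdots$ with $b(2^{k_h})\le4^{-h}$. Add $2^{-h}$ to $c_{k_h}$ for each $h\ge1$. The total weight is at most two, and (C.7) gives $t_i(2^{k_h})\le2^{1-h}C_0$.

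If $D$ is infinite, apply Step 3 to finite sets increasing to $D$, always using the functions $\tau$ and $b$ of the whole field. Extend the resulting matrices by zero. Their entries are bounded by one, so along a subsequence they converge entrywise to PSD matrices $M_j$. Fatou's lemma preserves (C.7) and gives $\sum_jM_j(i,i)\le1$. In particular, $\sum_jM_j(i,l)$ converges absolutely.

On every finite set containing $i$ and $l$, the Cauchy–Schwarz inequality gives
$$\Big|\Sigma_{il}-\sum_{j:\,d_{ij}<2^{k_h}}M_j(i,l)\Big|\le(2^{1-h}C_0)^{1/2}.$$
By Assumption 1 the sum has finitely many terms, so the inequality passes to the limit. Letting $h\to\infty$ shows that the limit is a decomposition.

For $2^k\le s<2^{k+1}$, we have $t_i(s)\le t_i(2^k)$ and $b(2^k)\le8b(s)$. Thus $t_i(s)\le16C_0b(s)/c_k$. Since $k+1\le\log_2(2s)$, Lemma 2.1(1) proves parts (1) and (2).

*Step 5. The line.* For finite $D\subset\mathbb R$, apply the Gram–Schmidt procedure to the centered $Y_i$ in increasing order. Each $Y_i$ is uncorrelated with all $Y_l$ with $l<i-m$. So $\Sigma=RR'$ with $R_{ij}=0$ unless $i-m\le j\le i$. The columns of $R$ give a decomposition with $t_i(s)=0$ for $s>m$. The limit argument of Step 4 extends this to infinite $D$, which proves part (3). ∎

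## D. Proofs for Section 4

**Proof of Corollary 4.1.** Rescale so that the variances are at most one. By Theorem 3.3, every exponent is attainable when $d=1$, and every $\kappa<3/2$ is attainable when $d\ge2$. By Theorem 3.1, no $\kappa>3/2$ is attainable for the ring field. This proves (1) and (2).

For (3), Theorem 3.1 gives $s^{-3/2}=O(\phi(s))$, and hence $s^{-d/2}=O(\phi(s))$. Let $T_n=D_n=\{1,\dots,n\}^d$, $N=n^d$ and $o=(1,\dots,1)$. With independent symmetric signs $\epsilon_i$, put
$$Y_{i,n}=\epsilon_i+N^{-1/2}\epsilon_o.$$
For $s\ge1$, resampling changes $Y_{i,n}$ by at most $2n^{-d/2}$, and changes nothing if $n\le s$. Thus $\Delta_2(s)\le2s^{-d/2}=O(\phi(s))$.

The array is bounded, and its sum $S_n$ has variance $2N+2\sqrt N$. But the characteristic function of $S_n/\sqrt N$ tends to $\exp(-t^2/2)\cos t$. This has zeros, so the limit is not normal. ∎

**Proof of Corollary 4.2.** (1) Represent $(v_n)$ by Theorem 3.3(2). For model (4.1), Proposition 4.3(5) of WJX gives
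$$\Delta_{Y,p}(s)\le C\Delta_{v,p}(0)\,\zeta^{s/(2\bar d)}+C\Delta_{v,p}(s/2),$$
with $C$ independent of $s$. The claim follows.

(2) Any representation of $(Y_n)$ gives one of $(v_n)$ through $v_i=Y_i-\lambda\sum_lw_{il}Y_l$. Replace each $Y_l$ on the right, including $Y_i$, by $\mathbb E(Y_l\mid\mathcal F_l(s))$. The result is $\mathcal F_i(s+\bar d)$-measurable. Conditional expectation is the best $L^2$ approximation, so (2.1) yields
$$\Delta_{v,2}(s+\bar d)\le(1+\zeta)\Delta_{Y,2}(s)\le2\Delta_{Y,2}(s).$$
Now apply Theorem 3.1. ∎
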